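\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbr}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[CBO with large average drift]{CBO algorithm with large average drift: ascent on convex objectives and optimal swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large the average drift in noise-free consensus based optimization can be before it drives the swarm uphill. Let $\kappa=1+\lambda_1/\lambda_0$ measure the drift, let $d\ge2$, and fix the inverse temperature. For light-tailed nondegenerate swarms, finite or infinite, we prove a dichotomy. An elliptical swarm, run with small steps, minimizes every convex coercive Lipschitz function as $\kappa\to\infty$. Every other swarm has error of order $\kappa$ on some function of this class, however small the steps are. Among isotropic $N$-particle swarms of bounded radius, the least possible worst-case increase of a $1$-Lipschitz objective is of order $\kappa N^{-2/(d-1)}$, for small steps and up to an additive constant. For Gaussian particles and an objective fixed before sampling, the threshold for an unbounded increase lies between $\kappa\approx N/\log N$ and $\kappa\approx N$.
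\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Consensus based optimization (CBO) \cite{PTTM} minimizes a function $L$ by attracting a swarm of particles toward their average with weights $e^{-\beta L}$. Without noise, the swarm never leaves its initial convex hull. Bae, Ha, Min, Yoo and Yoon \cite{BHMYY} removed this obstruction. To the attraction, of strength $\lambda_0$, they added an \emph{average drift} of strength $\lambda_1$, which translates the whole swarm. In the resulting algorithm (Ad-CBO), the distance that the center can travel is multiplied by
\[ \kappa:=1+\lambda_1/\lambda_0 . \]
Their theory and their experiments give different advice about $\kappa$. The error estimate \cite[Theorem 3.8]{BHMYY} involves a loss proportional to $\kappa$, and its hypothesis fails when $\kappa$ is large. In the Rastrigin test, the result improves each time $\lambda_1$ is raised. It is natural to ask whether the loss is an artifact of the proof.

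In this paper, we show that the answer depends on the shape of the swarm. We work in dimension $d\ge2$ with the noise-free algorithm, which is the version of Ad-CBO tested in \cite{BHMYY}. We write $x_\infty$ for the consensus point and $m_0$ for the initial center. All lower bounds hold for arbitrarily small time steps, so they do not reflect an instability of the Euler scheme. All upper bounds require $(\lambda_0+\lambda_1)h$ to be below a constant independent of $\kappa$ and $N$, and their constants depend on $\beta$.

Our first result is a dichotomy (Theorem \ref{T:dich}). Consider an initial law with nonsingular covariance and all exponential moments, either an empirical measure or a mean-field law. If it is elliptical, then $L(x_\infty)-L(m_0)$ is bounded uniformly in $\kappa$ over all $1$-Lipschitz $L$, and $L(x_\infty)-\min L=O(\kappa^{-1/3})$ when $L$ is also convex and coercive. If it is not elliptical, then for each $\beta$ there is a convex coercive Lipschitz $L$ with
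\[ L(x_\infty)-\min L\ge c\kappa-C, \]
even when the swarm starts centered at the minimizer. This is the fastest possible growth. Every finite swarm that spans $\bbr^d$ falls in the second class. Among laws with independent coordinates, only Gaussians fall in the first. The theory in \cite{BHMYY} uses Gaussian data and the Rastrigin test uses uniform data on a cube, and these two laws lie on opposite sides.

Second, we find how small the loss can be made with $N$ particles. Every isotropic $N$-particle swarm of bounded radius increases some $1$-Lipschitz objective by at least $c\kappa N^{-2/(d-1)}-1$, and a swarm spread evenly over a sphere attains this rate (Theorem \ref{T:opt}). If instead the objective is fixed first and the particles are then drawn from the standard Gaussian law, the increase is at most $C(1+\kappa N^{-1}\log N)$ with high probability, for $\kappa\le N^2$. An explicit norm, depending on $N$, shows that only the logarithm could be removed (Theorem \ref{T:gauss}).

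Convergence results for CBO without average drift include \cite{FKR,HJK}, and the relation of CBO to gradient descent and evolution strategies is studied in \cite{FHKM,RKGF}. Our upper bounds start from a known principle: a weighted-mean step with a radial kernel is a gradient step for a smoothed objective. This is Cheng's shadow kernel theorem for mean shift \cite{Ch}. See \cite{FKM} for the sphere, and \cite{FSW,YPSQ} for recent analyses of Gaussian updates. We adapt it to a shrinking swarm. The converse uses Eaton's characterization of spherical laws by conditional expectations \cite{Ea}, whose short proof we recall; the same condition governs regression with an unknown link function \cite{LD}. Other derivative-free methods are known to fail to converge on convex functions \cite{HZ,Mc}. In our examples the swarm moves uphill, by an amount that can be made arbitrarily large. To our knowledge, the dichotomy and the two finite-particle rates are new.

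Section \ref{sec:2} reduces Ad-CBO to a recursion for its center and gives a three-particle example. Section \ref{sec:3} proves the dichotomy, and Section \ref{sec:4} treats finite swarms. Section \ref{sec:5} lists what remains open. Appendix \ref{apdx} contains a sampling estimate.

\medskip
\noindent{\bf Notation}: We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $x^{(l)}$ for the $l$-th coordinate of $x$. The Euclidean norm is $|\cdot|$. For a probability measure $\mu$, we write $\av{g}=\int g(\xi)\,\mu(d\xi)$. The constants $c,C>0$ may change from line to line.

\section{Preliminaries}\label{sec:2}

The noise-free Ad-CBO algorithm is
\begin{equation}\label{adcbo}
x_{n+1}^i=x_n^i-\lambda_0h(x_n^i-M_n)-\lambda_1h(\bar x_n-M_n),\qquad
M_n=\frac{\sum_je^{-\beta L(x_n^j)}x_n^j}{\sum_je^{-\beta L(x_n^j)}},
\end{equation}
where $i\in[N]$ and $\bar x_n$ is the mean of the particles. We set
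\[ \omega:=(\lambda_0+\lambda_1)h,\qquad r_n:=(1-\lambda_0h)^n . \]
Throughout, the parameters are \emph{admissible}: $\lambda_0,h>0$, $\lambda_1\ge0$, $\lambda_0h\le1/2$ and $\omega\le1$. Any $\kappa\ge1$ is compatible with arbitrarily small $\omega$. We have $\omega r_n=\kappa(r_n-r_{n+1})$ and
\begin{equation}\label{sums}
\sum_{n\ge k}\omega r_n=\kappa r_k,\qquad \frac{\kappa r_k^2}{2}\le\sum_{n\ge k}\omega r_n^2\le\kappa r_k^2 .
\end{equation}

As observed in \cite[Lemma 3.2]{BHMYY}, the swarm keeps its shape:
\[ x_n^i=m_n+r_n\xi^i,\qquad m_n:=\bar x_n,\quad \xi^i:=x_0^i-\bar x_0 . \]
Let $\mu$ be the empirical measure of the $\xi^i$, and put
\[ B_\mu(f):=\frac{\av{\xi e^{-f}}}{\av{e^{-f}}},\qquad f_{m,r}(\xi):=\beta\big(L(m+r\xi)-L(m)\big). \]
Averaging \eqref{adcbo} over $i$ gives
\begin{equation}\label{center}
m_{n+1}=m_n+\omega r_nb_n,\qquad b_n:=B_\mu(f_{m_n,r_n}).
\end{equation}
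The same recursion describes the mean-field algorithm, in which the sums in \eqref{adcbo} are replaced by integrals.

We call $\mu$ a \emph{shape} if it is a probability measure with mean zero and all exponential moments finite. A shape is \emph{isotropic} if its covariance is the identity. An invertible linear map $A$ turns solutions for $L$ into solutions for $L\circ A^{-1}$, so any shape with nonsingular covariance can be made isotropic. It is \emph{elliptical} if it then becomes rotation invariant, by which we mean invariant under the orthogonal group.

\begin{lemma}\label{L:B}
Let $\mu$ be a shape with $\av{e^{(T+1)|\xi|}}\le H$. There is $K=K(T,H)$ such that, for all $T$-Lipschitz functions $f$ and $g$,
\begin{gather*}
|B_\mu(f)-B_\mu(g)|\le K\sup_\xi\frac{|f(\xi)-g(\xi)|}{1+|\xi|},\\
|B_\mu(f)|\le K\Lip f,\qquad |B_\mu(f)+\av{\xi f}|\le K(\Lip f)^2 .
\end{gather*}
\end{lemma}

\begin{proof}
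By Jensen's inequality, $e^{-f}/\av{e^{-f}}\le e^{T|\xi|+T\av{|\xi|}}$. Hence each moment of a measure tilted by a $T$-Lipschitz function is bounded in terms of $T$ and $H$. The derivative of $t\mapsto B_\mu(g+t(f-g))$ is minus the covariance of $\xi$ and $f-g$ under such a measure. This gives the first estimate.

For the other two, assume $f(0)=0$ and take $g=0$. At $t=0$ the function vanishes and has derivative $-\av{\xi f}$. Its second derivative is a mixed central moment of $\xi,f,f$, and $|f(\xi)|\le|\xi|\Lip f$.
\end{proof}

For Lipschitz $L$, it follows that $m_n$ converges to a point $x_\infty$, which is the common limit of all particles. We measure the loss by the \emph{worst-case ascent}
\[ \mathcal A(\mu):=\sup\big\{L(x_\infty)-L(m_0):\ \Lip L\le1,\ m_0\in\bbr^d\big\}\ge0 . \]
It depends also on $\beta$, $\omega$ and $\kappa$. Other Lipschitz constants can be absorbed in $\beta$. Lemma \ref{L:B} and \eqref{sums} give
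\begin{equation}\label{trivial}
\mathcal A(\mu)\le C(\mu,\beta)\,\kappa .
\end{equation}
This bound on the distance traveled is the source of the loss in \cite{BHMYY}. The next example shows how it can be attained.

\begin{example}\label{E:three}
In $\bbr^2$, take the particles $(2,0)$, $(-1,1)$, $(-1,-1)$ and the norm $L(x)=|x^{(1)}|+6|x^{(2)}|$. The swarm starts centered at the minimizer. By symmetry, the first particle stays on the horizontal axis. At step $n$ its value is lower than the other two by at least $3r_n$, so its weight is $w_n\ge(1+2e^{-3\beta r_n})^{-1}$. Thus $b_n=(3w_n-1,0)$, where
\[ 3w_n-1\ge\tfrac23(1-e^{-3\beta r_n})\ge\tfrac23(1-e^{-3\beta})r_n . \]
By \eqref{sums}, for every $\beta>0$,
\[ L(x_\infty)\ge\tfrac13(1-e^{-3\beta})\,\kappa . \]
The particle on the floor of the valley is always the best one, and the average drift keeps pushing it uphill.
\end{example}

\section{A dichotomy for the shape of the swarm}\label{sec:3}

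We begin with a descent estimate, stated with an error term for use in Section \ref{sec:4}.

\begin{lemma}\label{L:descent}
Let $\mu_*$ be a rotation invariant isotropic shape and let $\beta>0$. There are $K\ge1$ and $\omega_0>0$, depending only on $\mu_*$ and $\beta$, with the following property. Run \eqref{center} with any shape $\mu$, a $1$-Lipschitz $L$ and $\omega\le\omega_0$, and set
\[ e_n:=B_\mu(f_{m_n,r_n})-B_{\mu_*}(f_{m_n,r_n}),\qquad \mathcal E:=\frac K{2\beta}\sum_{n\ge0}\omega|e_n|^2 . \]
\begin{enumerate}
\item[(i)] We have $L(x_\infty)\le L(m_0)+2K+\mathcal E$.
\item[(ii)] If $L$ is also convex and coercive, then $L(x_\infty)-\min L\le C(\kappa^{-1/3}+\mathcal E)$. Here $C$ depends only on $\mu_*$, $\beta$, $L$ and an upper bound for $|m_0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent$\bullet$ Step A (a smoothed objective): In this step, brackets refer to $\mu_*$. Let $W$ be uniform on the unit ball, and define $\nu$ by
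\[ \int g\,d\nu=\frac1d\big\langle|\xi|^2\,\mathbb E\,g(|\xi|W)\big\rangle . \]
This is an absolutely continuous probability measure with all exponential moments. The divergence theorem on each centered ball gives $\av{\xi g}=\int\nabla g\,d\nu$ whenever $g$ is locally Lipschitz and $g,\nabla g$ grow at most exponentially. For $0\le r\le1$, put
\[ Z=\av{e^{-\beta L(m+r\xi)}},\qquad \tilde Z=\int e^{-\beta L(m+ry)}\nu(dy),\qquad F(m,r)=-\frac1\beta\log\tilde Z . \]
Let $\nu_{m,r}$ have density $e^{-\beta L(m+ry)}/\tilde Z$ with respect to $\nu$. For $r>0$, the gradient in $m$ is
\begin{equation}\label{gradF}
\nabla F=\int\nabla L(m+ry)\,\nu_{m,r}(dy)=-\frac{\av{\xi e^{-\beta L(m+r\xi)}}}{\beta r\tilde Z}.
\end{equation}
Therefore $B_{\mu_*}(f_{m,r})=-\beta r\theta\nabla F$, where $\theta=\tilde Z/Z$.

Both $Ze^{\beta L(m)}$ and $\tilde Ze^{\beta L(m)}$ lie between positive constants depending only on $\mu_*$ and $\beta$. We can thus choose $K$ so that
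\begin{equation}\label{Kbounds}
\frac1K\le\theta\le K,\qquad \int|y|\,d\nu_{m,r}\le K,\qquad \Lip\nabla F(\cdot,r)\le\frac Kr .
\end{equation}
For the last bound, use the second formula in \eqref{gradF}: the ratio $e^{-\beta L(m+r\xi)}/\tilde Z$ is at most $Ce^{\beta|\xi|}$, and its logarithm is $2\beta$-Lipschitz in $m$. The middle bound and Jensen's inequality give $|F(m,r)-F(m,r')|\le K|r-r'|$. Also $F(m,0)=L(m)$.

\medskip
\noindent$\bullet$ Step B (descent): Let $\omega_0=\min\{1,1/(\beta K^2)\}$ and $g_n=\nabla F(m_n,r_n)$. With $\theta_n$ the value of $\theta$ at $(m_n,r_n)$, the recursion reads
\[ m_{n+1}=m_n-\gamma_n(g_n-\tilde e_n),\qquad \gamma_n=\beta\omega r_n^2\theta_n,\quad \tilde e_n=\frac{e_n}{\beta r_n\theta_n}. \]
Since $\gamma_nK/r_n\le1$, we have
\begin{align*}
F(m_{n+1},r_n)-F(m_n,r_n)&\le-\gamma_ng_n\cdot(g_n-\tilde e_n)+\frac{\gamma_n}2|g_n-\tilde e_n|^2\\
&=-\frac{\gamma_n}2|g_n|^2+\frac{\omega|e_n|^2}{2\beta\theta_n}.
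\end{align*}
Hence $V_n:=F(m_n,r_n)+Kr_n+\frac K{2\beta}\sum_{k\ge n}\omega|e_k|^2$ satisfies
\begin{equation}\label{V}
V_{n+1}\le V_n-\frac{\beta\omega r_n^2}{2K}|g_n|^2,\qquad L(m_n)\le V_n\le L(m_n)+2Kr_n+\mathcal E .
\end{equation}
As $V_n$ decreases to $L(x_\infty)$, assertion (i) follows.

\medskip
\noindent$\bullet$ Step C (convex objectives): Put
\[ \Delta=L(x_\infty)-\min L,\qquad D_n=V_n-\min L,\qquad D=L(m_0)-\min L+2K+1 . \]
If $\mathcal E>1$, then (i) gives $\Delta\le D\mathcal E$. So assume $\mathcal E\le1$ and $\Delta>4\mathcal E$. All $m_n$ lie in $\{L\le\min L+D\}$; let $R$ be the diameter of this set. For a minimizer $x_\sharp$, convexity gives
\[ \nabla L(m+ry)\cdot(m-x_\sharp)\ge L(m)-\min L-2r|y| . \]
Integrating against $\nu_{m,r}$ and using \eqref{V}, we obtain $R|g_n|\ge D_n-4Kr_n-\mathcal E$.

Let $k$ be the first index with $r_k\le\Delta/(8D)$. Since $\Delta\le D$ and $\lambda_0h\le1/2$, we have $r_k\ge\Delta/(16D)$. For $n\ge k$, the bounds $D\ge2K$ and $D_n\ge\Delta$ give $R|g_n|\ge D_n/2$. Then \eqref{V} yields
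\[ \frac1{D_{n+1}}-\frac1{D_n}\ge\frac{\beta\omega r_n^2}{8KR^2}. \]
Summing with \eqref{sums} gives $\Delta^3\le16^3KR^2D^2/(\beta\kappa)$.
\end{proof}

The next lemma will keep the swarm at a prescribed position across a valley. The bound does not depend on $\kappa$.

\begin{lemma}\label{L:trap}
Let $y_{n+1}=y_n+\omega r_np_n$ be a real sequence and put $s_n=-y_n/r_n$. Let $s_*\in\bbr$ and $\eta,\gamma>0$. Suppose that $|p_n|\le\eta$ for all $n$, and that
\[ \sgn(s_n-s_*)\,p_n\ge\gamma r_n\quad\text{whenever }|s_n-s_*|\ge\eta . \]
Then
\[ \sum_{n:\ |s_n-s_*|\ge3\eta}\omega r_n^2\le\frac{|y_0|+2|s_*|+2\eta}\gamma . \]
\end{lemma}

\begin{proof}
Put $z_n=y_n+r_ns_*=r_n(s_*-s_n)$ and $z_n'=z_n+\omega r_np_n$, and set
\[ H_n=(|z_n|-2\eta r_n)_+,\qquad H_n'=(|z_n'|-2\eta r_n)_+ . \]
If $|z_n|<\eta r_n$, then $H_n'=0$. Otherwise $p_n$ and $z_n$ have opposite signs and $|z_n'|=|z_n|-\omega r_n|p_n|$. Thus $H_n'\le H_n$ always, and $H_n'\le H_n-\gamma\omega r_n^2$ if $|z_n|\ge3\eta r_n$. Since $z_{n+1}=z_n'-(r_n-r_{n+1})s_*$, we also have
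\[ H_{n+1}\le H_n'+(r_n-r_{n+1})(|s_*|+2\eta). \]
Sum over $n$ and use $H_0\le|y_0|+|s_*|$.
\end{proof}

\begin{theorem}[Dichotomy]\label{T:dich}
Let $d\ge2$, let $\mu$ be an isotropic shape, and let $\beta>0$.
\begin{enumerate}
\item[(i)] Suppose that $\mu$ is rotation invariant. There are $C,\omega_0>0$, depending only on $\mu$ and $\beta$, such that $\mathcal A(\mu)\le C$ for all $\kappa$ and all $\omega\le\omega_0$. For these parameters and every convex coercive $1$-Lipschitz $L$,
\[ L(x_\infty)-\min L\le C(\mu,\beta,L,m_0)\,\kappa^{-1/3}. \]
\item[(ii)] Suppose that $\mu$ is not rotation invariant. There are $c,C>0$ and a convex, positively homogeneous, $1$-Lipschitz function $L$ with unique minimizer $0$, all depending only on $\mu$ and $\beta$, such that
\[ L(x_\infty)\ge c\kappa-C(1+|m_0|) \]
for all admissible parameters and all $m_0\in\bbr^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
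Assertion (i) is Lemma \ref{L:descent} with $\mu=\mu_*$. We prove (ii) in three steps.

\medskip
\noindent$\bullet$ Step A (direction of the valley): For a unit vector $u$, write $X=u\cdot\xi$ and $\xi^\perp=\xi-Xu$, and define
\[ A(s)=\av{X(X-s)_+},\qquad \Psi(s)=\av{\xi^\perp(X-s)_+}. \]
By isotropy, $\Psi$ is $1$-Lipschitz and $|\Psi|\le1$.

Suppose that $\Psi\equiv0$ for every $u$. Its second distributional derivative is the vector measure $E\mapsto\av{\xi^\perp1_{X\in E}}$, so $\av{\xi^\perp e^{itX}}=0$ for all $t$. This says that the gradient of the characteristic function of $\mu$ is radial. Spheres are connected for $d\ge2$, so $\mu$ is rotation invariant, a contradiction. (This is the argument of \cite{Ea}.) We can therefore fix $u$ and $s_*$ with $\psi:=|\Psi(s_*)|>0$.

Since $\xi^\perp$ is centered and uncorrelated with $X$, the function $\Psi$ vanishes outside $I=(\operatorname{ess\,inf}X,\operatorname{ess\,sup}X)$. Hence $s_*\in I$. Moreover, $A'(s)=-\av{X1_{X>s}}$ almost everywhere. So $A$ is nonincreasing from $1$ to $0$, and strictly decreasing on $I$. Consequently, with $\eta=\psi/12$,
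\[ \alpha:=A(s_*)\in(0,1),\qquad \gamma:=\min\{A(s_*-\eta)-\alpha,\ \alpha-A(s_*+\eta)\}>0 . \]

\medskip
\noindent$\bullet$ Step B (the objective): For $0<\e\le1$, define
\[ \phi(t)=t_+-\alpha t,\qquad L(x)=\frac\e\beta\big(\phi(u\cdot x)+\e|x|\big). \]
This function is convex and positively homogeneous, $L(x)\ge\e^2|x|/\beta$, and $\Lip L\le2\e/\beta$. Put $s_n=-u\cdot m_n/r_n$. Up to an additive constant,
\[ f_{m_n,r_n}(\xi)=\e r_n\phi(X-s_n)+\e^2|m_n+r_n\xi| . \]
Isotropy gives $\av{\xi\phi(X-s)}=(A(s)-\alpha)u+\Psi(s)$. By Lemma \ref{L:B},
\begin{equation}\label{bn}
b_n=-\e r_n\big[(A(s_n)-\alpha)u+\Psi(s_n)+E_n\big],\qquad |E_n|\le K\e,
\end{equation}
where $K$ depends only on $\mu$. Fix $\e$ so small that $K\e\le\min\{\gamma/2,\psi/4\}$ and $2\e\le\min\{\eta,\beta\}$.

\medskip
\noindent$\bullet$ Step C (motion along the valley): By \eqref{bn}, Lemma \ref{L:trap} applies to $y_n=u\cdot m_n$, with $\e\gamma/2$ in place of $\gamma$. So the set $J=\{n:|s_n-s_*|\ge\psi/4\}$ satisfies
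\[ \sum_{n\in J}\omega r_n^2\le C(1+|m_0|). \]
Let $v=-\Psi(s_*)/\psi$, a unit vector orthogonal to $u$. From \eqref{bn}, we have $v\cdot b_n\ge\e\psi r_n/2$ for $n\notin J$, and $v\cdot b_n\ge-2\e r_n$ for $n\in J$. Therefore, by \eqref{sums},
\[ v\cdot(x_\infty-m_0)\ge\frac{\e\psi}4\kappa-C(1+|m_0|). \]
The claim follows from $L(x)\ge\e^2|x|/\beta$.
\end{proof}

\begin{corollary}\label{C:char}
Let $d\ge2$ and $\beta>0$, and fix an initial law with nonsingular covariance and all exponential moments. In the limit $\kappa\to\infty$, $\omega\to0$, the following are equivalent:
\begin{enumerate}
\item[(a)] the initial law is elliptical about its mean;
\item[(b)] $L(x_\infty)\to\min L$ for every convex coercive Lipschitz $L$;
\item[(c)] $L(x_\infty)=o(\kappa)$ for every convex coercive Lipschitz $L$.
\end{enumerate}
They fail for every finite swarm. For a law with independent coordinates, they hold if and only if the law is Gaussian.
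\end{corollary}

\begin{proof}
After a linear change of variables, Theorem \ref{T:dich} gives (a)$\Rightarrow$(b) and (c)$\Rightarrow$(a), and (b)$\Rightarrow$(c) is clear. A rotation invariant isotropic measure has infinite support when $d\ge2$. A product law is made isotropic by a diagonal map, and a rotation invariant law with independent coordinates is Gaussian \cite{Ka}.
\end{proof}

\begin{remark}
For the uniform law on a centered cube, one can take $u=(2,1,0,\dots,0)/\sqrt5$ and $s_*$ slightly below the maximum of $u\cdot\xi$. On $\{u\cdot\xi>s_*\}$, the first two coordinates are close to a corner of the square, so $\xi^{(1)}-2\xi^{(2)}<0$. Hence $\Psi(s_*)\ne0$. For this initialization, the ascent persists with infinitely many particles.
\end{remark}

\section{Finite swarms}\label{sec:4}

By \eqref{trivial} and Theorem \ref{T:dich}, the worst-case ascent of a finite isotropic swarm is of order $\kappa$ as $\kappa\to\infty$. We now determine how the coefficient can depend on $N$.

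\subsection{The best swarm against the worst objective}
An \emph{$N$-point shape} is the empirical measure of $N$ points with mean zero.

\begin{theorem}\label{T:opt}
Let $d\ge2$ and $\delta=N^{-1/(d-1)}$.
\begin{enumerate}
\item[(i)] For every $R$ there is $c=c(d,R)>0$ such that every isotropic $N$-point shape $\mu$ supported in $\{|\xi|\le R\}$ satisfies
\[ \mathcal A(\mu)\ge c\,\kappa\,\delta\min\{1,\beta\delta\}-1 \]
for all $\beta>0$ and all admissible parameters.
\item[(ii)] For $N\ge N_0(d)$, there is an isotropic $N$-point shape $\mu$ supported in $\{|\xi|\le2\sqrt d\}$ such that
\[ \mathcal A(\mu)\le C(d,\beta)\,(1+\kappa\delta^2) \]
for all $\beta>0$, all $\kappa$ and all $\omega\le\omega_0(d,\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We build an objective on which the weights do not change with time, so that the particles move along straight lines toward a distant point. The objective rises toward that point, but most particles travel in narrow grooves whose depths hide the slope.

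Isotropy forces $R\ge\sqrt d>1$. We use constants $\ell_0,\vartheta,c_0,r_*,c_1\in(0,1/2]$. They depend only on $d$ and $R$ and will be fixed in this order. Set $m_0=0$ and
\[ \e=c_1\delta,\qquad \ell=\min\{\ell_0,\beta\e\},\qquad \Lambda=\kappa\ell . \]
We shall prove
\begin{equation}\label{goal}
\mathcal A(\mu)\ge\e\Lambda-8\e R,
\end{equation}
which gives (i) once $8Rc_1\le1$. Since $\mathcal A(\mu)\ge0$, we may assume $\Lambda\ge2R$.

\medskip
\noindent$\bullet$ Step A (separating the paths): For a unit vector $v$, define
\[ \rho(x)=1-\frac{v\cdot x}\Lambda,\qquad \Pi x=x-(v\cdot x)v,\qquad \rho_j=\rho(\xi^j),\qquad p_j=\frac{\Pi\xi^j}{\rho_j}. \]
Then $\rho_j\in[\frac12,\frac32]$ and $|p_j|\le2R$. The points $p_j$ are the central projections of the particles from $\Lambda v$.

Fix $i,j$ with $w=\xi^j-\xi^i\ne0$, and let $z=v-\xi^i/\Lambda$. A direct computation gives
\[ p_j-p_i=\frac{\rho_iw-(v\cdot w)z}{\rho_i\rho_j},\qquad\text{so}\qquad |p_j-p_i|\ge\frac12|w|\sin\angle(w,z). \]
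Choose $v$ uniformly at random, and let $t\le1/6$. If $\sin\angle(w,z)<t$, then the projection of $v$ on $w^\perp$ is within $3t/2$ of the projection of $\xi^i/\Lambda$. It thus lies in a fixed ball of radius $3t/2$ inside $\{|y|\le3/4\}$, where its density is bounded. This event has probability at most $C_dt^{d-1}$.

Call $i$ \emph{good} if
\begin{equation}\label{good}
|p_j-p_i|\ge\tfrac12c_0\delta\,|\xi^j-\xi^i|\qquad\text{for all }j\in[N].
\end{equation}
Choose $c_0\le1/6$ with $C_dc_0^{d-1}\le\vartheta$. Since $N\delta^{d-1}=1$, each index fails to be good with probability at most $\vartheta$. We fix $v$ for which at least $(1-\vartheta)N$ indices are good.

\medskip
\noindent$\bullet$ Step B (the grooves): For $\zeta\in\bbr^d$ with $|\zeta|\le2\ell$, set
\[ a_j=\e\Lambda\log\rho_j-\frac{\zeta\cdot\xi^j}\beta . \]
Since $|\zeta|/\beta\le2\e$, we have $|a_j|\le4\e R$ and $|a_i-a_j|\le4\e|\xi^i-\xi^j|$. With $\chi=8c_1/c_0$, define on $v^\perp$
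\[ \phi(p)=\min\Big\{4\e R,\ \min_{i\text{ good}}\big(a_i+\chi|p-p_i|\big)\Big\}. \]
This function is $\chi$-Lipschitz, satisfies $|\phi|\le4\e R$, and is constant for $|p|\ge3R$. By \eqref{good},
\begin{equation}\label{interp}
\phi(p_j)\ge a_j\ \text{ for all }j,\qquad \phi(p_j)=a_j\ \text{ for good }j .
\end{equation}
Let $\tilde\rho=\min\{2,\max\{\rho,r_*/2\}\}$ and
\[ L(x)=-\e\Lambda\log\tilde\rho(x)+\phi\big(\Pi x/\tilde\rho(x)\big). \]
The first term is $(2\e/r_*)$-Lipschitz. The local Lipschitz constant of the second is everywhere at most $\chi(1+3R/\Lambda)\cdot2/r_*\le5\chi/r_*$. So $L$ is bounded, and it is $1$-Lipschitz for our final choice of a small $c_1$.

\medskip
\noindent$\bullet$ Step C (choice of $\zeta$): By \eqref{interp}, $e^{-\beta L(\xi^j)}=t_je^{\zeta\cdot\xi^j}$, where $t_j=1$ for good $j$ and, for all $j$,
\[ 0\le1-t_j\le\min\{1,8R\beta\e\}\le8R\ell/\ell_0 . \]
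Let $b(\zeta)$ be the resulting value of $b_0$. It is continuous in $\zeta$. Let $G(\zeta)$ be the same weighted mean with all $t_j$ replaced by $1$. Lemma \ref{L:B} and isotropy give $|G(\zeta)-\zeta|\le K(R)|\zeta|^2$. We fix $\ell_0$ so that this is at most $\ell/2$.

At most $\vartheta N\le N/2$ of the $t_j$ differ from $1$, and all $e^{\zeta\cdot\xi^j}$ lie in $[e^{-R},e^R]$. Hence $|b(\zeta)-G(\zeta)|\le C(R)\vartheta\ell/\ell_0$. We fix $\vartheta$ so that this is also at most $\ell/2$. The map $\zeta\mapsto\ell v+\zeta-b(\zeta)$ now sends the ball $|\zeta|\le2\ell$ into itself. By Brouwer's theorem, we can choose $\zeta$ with
\[ b_0=\ell v . \]

\medskip
\noindent$\bullet$ Step D (the trajectory): Suppose that $m_n=\Lambda(1-r_n)v$ and $r_n\ge r_*$. Then $\tilde\rho(x_n^j)=r_n\rho_j$ and $\Pi x_n^j=r_n\Pi\xi^j$, so
\[ L(x_n^j)=L(\xi^j)-\e\Lambda\log r_n\qquad\text{for all }j . \]
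The weights are therefore the initial ones. Thus $b_n=\ell v$ and $m_{n+1}=\Lambda(1-r_{n+1})v$. By induction, $\rho(m_k)=r_k$ at the first index $k$ with $r_k<r_*$.

It remains to check that the swarm cannot slide back. For $n\ge k$, the oscillation of $L$ over the particles is at most
\[ (2\e/r_*)\,2Rr_n+8\e R\le12\e R . \]
The covariance formula in the proof of Lemma \ref{L:B} gives $|B_\mu(f)|\le R\operatorname{osc}f$, and trivially $|B_\mu(f)|\le R$. Hence
\[ |b_n|\le R\min\{1,12R\beta\e\}\le K_1\ell,\qquad K_1:=12R^2/\ell_0 . \]
By \eqref{sums}, $|x_\infty-m_k|\le K_1r_*\Lambda$, and so $\rho(x_\infty)\le(1+K_1)r_*$. We fix $r_*=e^{-1}/(1+K_1)$. Then $\tilde\rho(x_\infty)\le e^{-1}$ and $L(x_\infty)-L(0)\ge\e\Lambda-8\e R$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\mu_*$ be uniform on the sphere of radius $\sqrt d$. This sphere can be partitioned into $N$ sets of equal measure and diameter at most $C_d\delta$ \cite{Le}. Choose a point $y^i$ in each set. The mean $\bar y$ and the covariance $\Sigma$ of these points satisfy $\bar y=O(\delta)$ and $\Sigma=I+O(\delta)$. For large $N$, the points $\xi^i=\Sigma^{-1/2}(y^i-\bar y)$ form an isotropic shape $\mu$ in the ball of radius $2\sqrt d$. It can be coupled with $\mu_*$ at distance at most $C\delta$.

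Let $f=f_{m,r}$, with $L$ $1$-Lipschitz and $r\le1$. For both shapes, the numerator of $B(f)$ is the mean of $\xi(e^{-f}-1)$. On the ball, this function and $e^{-f}$ are $Cr$-Lipschitz, the first is $O(r)$, and the second is bounded below. Hence $|e_n|\le Cr_n\delta$ in Lemma \ref{L:descent}, and $\mathcal E\le C\kappa\delta^2$.
\end{proof}

\begin{remark}
For fixed $\beta$ and $R\ge2\sqrt d$, the two bounds match. The largest $\kappa$ for which some swarm has bounded worst-case ascent is of order $N^{2/(d-1)}$. Lowering the temperature does not help: for $\beta\ge1/\delta$, the lower bound becomes $c\kappa N^{-1/(d-1)}-1$.
\end{remark}

\subsection{Gaussian particles and a fixed objective}
The objective in Theorem \ref{T:opt}(i) is built from the swarm. We now fix the objective first and sample the particles as in \cite{BHMYY}.

\begin{theorem}\label{T:gauss}
Let $d\ge2$ and $\beta>0$, and let $x_0^1,\dots,x_0^N$ be independent with law $\mathcal N(0,I)$. There are positive constants $c,C,\e,\omega_0,N_0$, depending only on $d$ and $\beta$, such that the following hold for $N\ge N_0$.
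\begin{enumerate}
\item[(i)] Let $L$ be $1$-Lipschitz. With probability at least $1-C/N$, for all admissible parameters with $\omega\le\omega_0$ and $\kappa\le N^2$,
\[ L(x_\infty)\le L(m_0)+C\Big(1+\frac{\kappa\log N}N\Big). \]
If $L$ is also convex and coercive, then on the same event
\[ L(x_\infty)-\min L\le C(d,\beta,L)\Big(\kappa^{-1/3}+\frac{\kappa\log N}N\Big). \]
\item[(ii)] The norm
\[ L_N(x)=\frac\e\beta\Big(|x^{(1)}|+\frac\e{\sqrt N}|x|\Big) \]
is $1$-Lipschitz. With probability at least $9/10$, we have $L_N(m_0)\le1$ and, for all admissible parameters,
\[ |x_\infty|\ge\frac{c\kappa}{\sqrt N}-C,\qquad L_N(x_\infty)\ge\frac{c\kappa}N-\frac C{\sqrt N}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{L:descent} with $\mu_*=\mathcal N(0,I)$, on the event of Lemma \ref{L:sample}. By Lemma \ref{L:B}, $|b_n|+|e_n|\le Cr_n$. In particular, $|m_n|\le1+C\kappa\le N^3$. Hence $|e_n|^2\le Cr_n^2N^{-1}\log N$ as long as $r_n\ge N^{-2}$. The remaining indices contribute at most $C\kappa N^{-4}$ to $\mathcal E$. Thus $\mathcal E\le C\kappa N^{-1}\log N$, and both assertions follow.

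\medskip
\noindent(ii) We follow the proof of Theorem \ref{T:dich}(ii), now with errors of order $N^{-1/2}$ along the valley.

\medskip
\noindent$\bullet$ Step A (a good event): Let $\mu$ be the centered empirical measure, and put $X=\xi^{(1)}$ and $Y=\xi^{(2)}$. Define
\[ S(t)=\av{Y1_{X>t}},\qquad A(s)=\av{X|X-s|},\qquad \Psi(s)=\av{Y|X-s|}. \]
Since $\av Y=0$, every locally Lipschitz $g$ satisfies
\begin{equation}\label{abel}
\av{Yg(X)}=\int_\bbr g'(t)S(t)\,dt .
\end{equation}
Given the first coordinates of all particles, $\av{Yg(X)}$ is a centered Gaussian variable with variance $N^{-1}\big(\av{g(X)^2}-\av{g(X)}^2\big)$. It follows that
\[ \mathbb E|S(t)|\le N^{-1/2}e^{-t^2/4}, \]
and that $\sqrt N\,\Psi(0)$ converges in law to $\mathcal N(0,1-2/\pi)$. The function $A$ is nonincreasing, because $A'(s)=-2\av{X1_{X>s}}$. By the law of large numbers, $A(s)$ converges to $1-2\Phi(s)$, where $\Phi$ is the standard normal distribution function.

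Using Markov's inequality, we can therefore choose positive constants $\psi,\eta,\gamma,H$, in this order, so that for large $N$ the following hold together with probability at least $9/10$:
\begin{gather*}
|\Psi(0)|\ge\frac\psi{\sqrt N},\qquad \int_{-3\eta}^{3\eta}|S|\le\frac\psi{8\sqrt N},\qquad A(-\eta)\ge\gamma,\quad A(\eta)\le-\gamma,\\
\int_\bbr(1+|t|)e^{|t|}|S(t)|\,dt\le\frac H{\sqrt N},\qquad \av{e^{3|\xi|}}\le H,\qquad |m_0|\le1 .
\end{gather*}
On this event, \eqref{abel} gives $|\Psi|\le H/\sqrt N$ and
\begin{equation}\label{Psi}
|\Psi(s)-\Psi(0)|\le\frac\psi{4\sqrt N}\qquad\text{for }|s|\le3\eta .
\end{equation}

\medskip
\noindent$\bullet$ Step B (the drift): Let $\e\le\min\{1,\beta/2\}$ and $s_n=-m_n^{(1)}/r_n$. Put $g(t)=\e r_n(|t-s_n|-|s_n|)$. The functions $f_{m_n,r_n}$ and $g(X)$ vanish at $\xi=0$, and their difference is $\e^2r_nN^{-1/2}$-Lipschitz. By Lemma \ref{L:B},
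\[ b_n=B_\mu(g(X))+O(\e^2r_nN^{-1/2}),\qquad b_n^{(1)}=-\e r_n\big(A(s_n)+O(\e)\big). \]
Here and below, the implied constants depend only on $H$. By \eqref{abel} and $|e^{-g(t)}-1|\le\e|t|e^{|t|}$,
\[ \av{Ye^{-g(X)}}=-\e r_n\int\sgn(t-s_n)e^{-g(t)}S(t)\,dt=-\e r_n\big(\Psi(s_n)+O(\e N^{-1/2})\big). \]
Also $\av{e^{-g(X)}}^{-1}=1+O(\e)$. Therefore
\[ b_n^{(2)}=-\e r_n\big(\Psi(s_n)+O(\e N^{-1/2})\big). \]

\medskip
\noindent$\bullet$ Step C (conclusion): Fix $\e$ small enough. Then Lemma \ref{L:trap} applies to $m_n^{(1)}$ with $s_*=0$, and $J=\{n:|s_n|\ge3\eta\}$ satisfies $\sum_{n\in J}\omega r_n^2\le C$. By \eqref{Psi}, the quantity $-\sgn(\Psi(0))\,b_n^{(2)}$ is at least $\e\psi r_n/(2\sqrt N)$ for $n\notin J$. For $n\in J$ it is at least $-Cr_n/\sqrt N$. Summation gives $|x_\infty|\ge c\kappa/\sqrt N-C$. The last claim follows from $L_N(x)\ge\e^2|x|/(\beta\sqrt N)$.
\end{proof}

\begin{remark}
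Without noise, the hypothesis of \cite[Theorem 3.8]{BHMYY} forces $2\kappa\beta C_L\tilde C<1$. Here $C_L$ is the Lipschitz constant, and the constant $\tilde C$ chosen there grows like $\sqrt N$. So the range of $\kappa$ that it covers shrinks as particles are added. Theorem \ref{T:gauss} shows that the range in which the ascent stays bounded grows with $N$, up to at least order $N/\log N$ and at most order $N$. Our lower bounds do not contradict the cited theorem, which concerns the essential infimum of $L(x_\infty)$ under that hypothesis.
\end{remark}

\section{Conclusion}\label{sec:5}

A large average drift is safe on all Lipschitz objectives exactly when the swarm is elliptical. For every other shape, a loss linear in $\lambda_1/\lambda_0$ occurs already on a convex objective. With $N$ particles and fixed $\beta$, the best coefficient of this loss is of order $N^{-2/(d-1)}$ against the worst objective. For Gaussian particles and an objective fixed in advance, it is $N^{-1}$ up to a logarithm.

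Three questions remain. We have not decided whether the logarithm in Theorem \ref{T:gauss}(i) is needed. Our upper bounds do not track the dependence on $\beta$, and we do not know whether the factor $\min\{1,\beta\delta\}$ in Theorem \ref{T:opt}(i) is optimal as $\beta\to\infty$. Finally, we have treated only the noise-free algorithm. The common noise of \cite{BHMYY,HJK} acts on the shape by diagonal matrices and so preserves ellipticity, which suggests that a similar dichotomy holds there.

\appendix
\section{A uniform sampling estimate}\label{apdx}

\begin{lemma}\label{L:sample}
Let $L$ be $1$-Lipschitz and $\mu_*=\mathcal N(0,I)$. Let $\mu$ be the centered empirical measure of $N$ independent samples from $\mu_*$, and let $m_0$ be their mean. There is $C=C(d,\beta)$ such that, with probability at least $1-C/N$, we have $|m_0|\le1$, $\av{e^{(\beta+1)|\xi|}}\le C$, and
\[ |B_\mu(f_{m,r})-B_{\mu_*}(f_{m,r})|\le Cr\sqrt{\frac{\log N}N} \]
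for all $|m|\le N^3$ and $N^{-2}\le r\le1$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Write $\tau=\sqrt{N^{-1}\log N}$. Let $P_N$ denote the average over the uncentered samples, and $P$ the Gaussian expectation. Put $\Gamma(z)=(1+|z|)^2e^{\beta|z|}$, which has all moments. Outside an event of probability $C/N$, we have
\[ |m_0|\le C\tau,\qquad P_Ne^{(\beta+1)|z|}\le C,\qquad \max_i\Gamma(x_0^i)\le N^{1/4}. \]
This gives the first two assertions.

For $|m|\le2N^3$ and $N^{-2}\le r\le1$, define $u_{m,r}=(e^{-f_{m,r}}-1)/r$. Let $g$ be $u_{m,r}$ or a coordinate of $zu_{m,r}(z)$. Then $|g|\le\beta\Gamma$, and $g(z)$ is $CN^2\Gamma(z)$-Lipschitz in $(m,r)$. Replacing $g$ by $g1_{\Gamma\le N^{1/4}}$ changes $Pg$ by $O(N^{-1/2})$, and does not change $P_Ng$ on the above event. The truncated function is $O(N^{1/4})$ and has bounded variance. By Bernstein's inequality, its empirical mean deviates by more than $C\tau$ with probability at most $N^{-6d-4}$.

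The parameter set has an $N^{-3}$-net with at most $CN^{6d+3}$ points, and passing to the net costs $O(N^{-3/4})$. Thus, outside an event of probability $C/N$,
\begin{equation}\label{unif}
|(P_N-P)u_{m,r}|+|(P_N-P)(zu_{m,r})|\le C\tau
\end{equation}
for all these parameters.

Now let $|m|\le N^3$, and put $m'=m-rm_0$ and $u=u_{m',r}$. Since $m+r\xi^i=m'+rx_0^i$, we have
\[ B_\mu(f_{m,r})=r\,\frac{P_N(zu)-m_0P_Nu}{1+rP_Nu},\qquad B_{\mu_*}(f_{m',r})=r\,\frac{P(zu)}{1+rPu}. \]
Both denominators are bounded below by Jensen's inequality. By \eqref{unif}, the two expressions differ by at most $Cr\tau$. Finally, $\sup|f_{m,r}-f_{m',r}|\le2\beta r|m_0|$, so Lemma \ref{L:B} gives $|B_{\mu_*}(f_{m,r})-B_{\mu_*}(f_{m',r})|\le Cr\tau$.
\end{proof}

\end{document}
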